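# The Density Limit of Synchronous Recall in Layered Hebbian Networks of Noise-Free Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

A layered associative network recalls a memory as a volley of spikes. For independent random patterns, Ishibashi, Hamaguchi and Okada found that the volley tightens when the pattern rate $F$ is below $1/2$ and spreads when it is above. We determine how far this boundary can be moved by choosing the patterns layer by layer while keeping the Hebbian rule. Our results concern noise-free neurons and small timing errors.

Suppose that $p\ge4$ patterns have the sizes and pairwise overlaps of independent ones. The supremum of the rates at which all of them can be made to synchronize exponentially is $1-\varepsilon_p$, where $\varepsilon_p$ is the positive root of $\varepsilon^{p-1}+(p-1)\varepsilon=1$. The possible rates need not form an interval: four patterns can synchronize at $F=2/3$ but not at $F=3/5$.

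For every $F$ with prime-power denominator, patterns taken from block designs give a number of synchronizing memories proportional to the number of neurons, which is the optimal order. For both kinds of patterns we prove that some timing errors must first be amplified, by a factor that diverges as $F\to1$.

## 1 Introduction

Must a memory be sparse in order to be recalled in synchrony? A synfire chain [3] passes a volley of spikes from layer to layer and tightens it on the way [4]. When several chains are superposed by the Hebbian rule, the neurons of one memory fall into groups, called sublattices, according to the other memories they belong to. These groups need not fire together [2]. Ishibashi, Hamaguchi and Okada [1] showed, for two active patterns, that the coupling between the groups has the sign of $1-2F$. Their numerical solutions show a lag that shrinks at $F=0.4$ and grows at $F=0.6$.

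The patterns in [1] are independent. However, the currents during synchronous recall depend only on the sizes and pairwise overlaps of the patterns. The triple overlaps are free, and they govern the timing. We optimize over them, allowing a different choice on each layer, and obtain matching upper and lower bounds for noise-free neurons near synchrony.

Linearization in spike times is standard [5]. Stable spike patterns have been obtained by optimizing weights [6], and couplings that vary in time are known to help oscillators synchronize [7]. Our construction uses the principle that mixing directions leaves volume growth as the only obstacle to stability. It comes from vibrational control [8] and the theory of the lower spectral radius [9], and we implement it by Lie group controllability [10]. In the present problem the weights are fixed by the Hebbian rule, and each triple overlap acts on three memories at once. We show that all memories can still be controlled simultaneously, and we find the limits imposed by binary patterns. To our knowledge, this optimization has not been studied before.

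Section 2 describes the network, and §3 reduces its timing to products of matrices. Section 4 contains the results. In §4.1 we give an explicit synchronizing network at $F=0.6$. We then determine the optimal growth factor (§4.2) and the density limit (§4.3), and bound the transient amplification from below (§4.4). Section 4.5 treats the storage capacity. Section 5 summarizes the results and their limitations.

## 2 Layered Associative Network

Each layer has $N$ neurons. Neuron $j$ on layer $l$ carries a vector $\xi_j^l\in\{0,1\}^p$, whose $\mu$th entry says whether it fires in memory $\mu$. For $0<F<1$ put

$$\varepsilon=1-F,\qquad \lambda=F/\varepsilon,\qquad x=(\xi-F\mathbf 1)/\sqrt{F\varepsilon}.$$

The Hebbian weight of [1] from neuron $j$ to neuron $i$ on the next layer, including the factor $1/(1-F)$ in the input current, is

$$W_{ij}^l=\frac{x_i^{l+1}\cdot x_j^l}{\varepsilon N}.\tag{1}$$

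The *code* of layer $l$ is the distribution $D_l$ of $\xi$ over its neurons, that is, the list of sublattice fractions. Rational fractions are realized at finite $N$. We also allow real fractions, as in the limit $N\to\infty$ of [1], with one spike time per sublattice. A network uses one of the following two kinds of code on all its layers. Both have $\mathbb E x=0$.

- An *orthogonal code* has $\mathbb E xx^T=I$. Every pattern has rate $F$ and every pair has overlap $F^2$. We set $\kappa=1$.
- A *balanced code* has $\mathbb E xx^T=\kappa(I-\mathbf 1\mathbf 1^T/p)$, with $\kappa=p/(p-1)$ and $p\ge3$. It is a weighted block design: every neuron belongs to exactly $Fp$ patterns, and every pair has overlap $F^2-F\varepsilon/(p-1)$.

When memory $\mu$ fires synchronously, a neuron on the next layer with vectors $\xi',x'$ receives total weight

$$\varepsilon^{-1}x'\cdot\mathbb E[\xi^\mu x]=\kappa(\xi'^\mu-F)/\varepsilon.\tag{2}$$

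This is $\kappa$ inside the memory and $-\kappa\lambda$ outside it, so recall has no crosstalk.

We use the leaky integrate-and-fire neuron of [1] with the noise switched off. Each neuron starts at its subthreshold equilibrium. Until it fires, its depolarization is $\sum_jW_{ij}u(t-t_j)$, where $u\ge0$ is the $C^1$ postsynaptic potential produced by the alpha-shaped current. We assume that a synchronous input of weight $\kappa$ causes a threshold crossing with positive slope, and that the potential stays strictly below threshold after the reset. This holds for an open range of synaptic strengths. Every memory then propagates as a synchronous volley.

A *jitter* is a perturbation of the spike times of a memory, and its size is its standard deviation over that memory's neurons. Let $G_L^\mu$ be the largest factor by which the linearized dynamics multiplies a jitter of memory $\mu$ between layers $0$ and $L$. The *growth factor* of the network is

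$$\rho=\max_\mu\ \limsup_{L\to\infty}\,(G_L^\mu)^{1/L}.$$

We say that the network *synchronizes* if $\rho<1$. For given $p$, $F$ and kind of code, $\rho^*$ denotes the infimum of $\rho$ over all sequences $D_0,D_1,\dots$.

## 3 Timing Matrix Method

Let $U_\mu=\{a\in\mathbb R^p:a_\mu=0\}$ for orthogonal codes. For balanced codes, add the condition $\sum_\nu a_\nu=0$. The dimension $n$ of $U_\mu$ is $p-1$ or $p-2$, respectively. The *timing matrix* of memory $\mu$ is the symmetric operator on $U_\mu$ given by

$$M^\mu(D)=\frac\lambda\kappa\,\mathrm{Cov}_D(x\mid\xi^\mu=1).\tag{3}$$

**Lemma 1.** Write $M_l=M^\mu(D_l)$.

(i) $G_L^\mu=\|M_L^{1/2}M_{L-1}\cdots M_1M_0^{1/2}\|$.

(ii) $0\preceq\varepsilon M_l\preceq I$. The trace of $I-\varepsilon M_l$ is $\varepsilon n$ for an orthogonal code and $\varepsilon p-1$ for a balanced code.

(iii) $\rho=\max_\mu\limsup_L\|M_L\cdots M_0\|^{1/L}$. If the codes are periodic in $l$ and $\rho<1$, every sufficiently small jitter decays exponentially under the nonlinear dynamics.

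*Proof.* Under a small jitter, the neurons outside the memory stay silent and those inside fire once. By the implicit function theorem, their spike times depend smoothly on the input times, with $\partial t_i'/\partial t_j=W_{ij}/\kappa$ at synchrony. Constant shifts pass unchanged.

Let $y$ be the orthogonal projection of $x$ onto $U_\mu$. Inside the memory, $x=\bar x+y$, where $\bar x=\mathbb E[x\mid\xi^\mu=1]$ is orthogonal to $U_\mu$. A jitter $t$ of mean zero is therefore mapped to

$$t'=(\lambda/\kappa)\,y'\cdot\mathbb E[y\,t\mid\xi^\mu=1],$$

which again has mean zero. Let $Y_l$ send $a\in U_\mu$ to the jitter $\sqrt{\lambda/\kappa}\,y\cdot a$ on layer $l$. The one-step map is $Y_{l+1}Y_l^*$, and $Y_l^*Y_l=M_l$. Polar decomposition gives (i).

For (ii), note that

$$I-\varepsilon M_l=\kappa^{-1}\mathbb E[(1-\xi^\mu)yy^T]\succeq0.\tag{4}$$

For an orthogonal code, this is $\varepsilon$ times the correlation matrix of the other patterns given $\xi^\mu=0$. For a balanced code, $|x|^2=p$, and $|y|^2=p-\kappa\lambda$ when $\xi^\mu=0$. Both traces follow.

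By (i) and (ii),

$$\varepsilon\|M_L\cdots M_0\|\le G_L^\mu\le\varepsilon^{-1/2}\|M_{L-1}\cdots M_1M_0^{1/2}\|.\tag{5}$$

Since $M_0^{1/2}$ and $M_0$ have the same range, the formula for $\rho$ follows. In the periodic case, synchrony is a fixed point of the period map modulo shifts. If $\rho<1$, the derivative there has spectral radius below one. ∎

For an orthogonal code, the diagonal entries of $M^\mu$ equal $\lambda$. Its other entries are

$$M^\mu_{\nu\nu'}=\frac{\varepsilon^3-\Pr(\xi^\mu=\xi^\nu=\xi^{\nu'}=0)}{F\varepsilon^2}.\tag{6}$$

Independent patterns thus give $M^\mu=\lambda I$ and $\rho=F/(1-F)$, in agreement with the boundary $F=1/2$ of [1].

We call the parameters *admissible* in two cases: orthogonal codes with $p\ge4$, and balanced codes with $p\ge7$ and $Fp\in\{3,\dots,p-3\}$. A *word* is a finite sequence of codes. Its *product* for memory $\mu$ is the ordered product of its timing matrices.

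**Lemma 2.** Let the parameters be admissible, and choose any $g_\mu\in SL(U_\mu)$ for $\mu=1,\dots,p$. There is a single word whose product for every memory $\mu$ is a positive multiple of $g_\mu$.

*Proof. Step 1: small moves.* Let $D_*$ be the code of independent bits in the orthogonal case, and the uniform law on vectors with $Fp$ ones in the balanced case. By symmetry, $M^\mu(D_*)$ is a positive multiple of $I$.

Call a vector *elementary* if it has the form $e_\nu$ in the orthogonal case, or $e_\nu-e_{\nu'}$ with $\nu\ne\nu'$ in the balanced case. Take elementary vectors $d_1,d_2,d_3$ with disjoint supports. Choose $\xi_0$ so that the eight points $\xi_0+\sum_{i\in A}d_i$, for $A\subseteq\{1,2,3\}$, lie in the support of $D_*$. Give these points the signed masses $(-1)^{3-|A|}$.

This signed measure is a third difference. Its moments of order at most two vanish, and its third moment is

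$$T=\sum_{\sigma\in S_3}d_{\sigma(1)}\otimes d_{\sigma(2)}\otimes d_{\sigma(3)}.$$

Put $T^\mu=T(e_\mu,\cdot,\cdot)$. Adding a small multiple of the signed measure to $D_*$ gives a code. In this way we obtain timing matrices proportional to $I+tT^\mu$, for all small $t$ of either sign.

Write $S(d,d')=dd'^T+d'd^T$. If $\mu$ lies in the support of $d_1$, then $T^\mu=\pm S(d_2,d_3)$, and similarly for the other two supports. Otherwise $T^\mu=0$. We identify $T$ with the tuple $(T^\mu)_\mu\in\bigoplus_\mu\mathfrak{sl}(U_\mu)$. Let $\mathfrak g$ be the Lie algebra generated by these tuples.

*Step 2: one memory.* The projection $\mathfrak g_\mu$ of $\mathfrak g$ contains $S(d,d')$ for all disjoint elementary $d,d'\in U_\mu$. Admissibility provides a third elementary vector $d''\in U_\mu$ disjoint from both, and

$$[S(d,d''),S(d'',d')]=|d''|^2(dd'^T-d'd^T).$$

Hence $\mathfrak g_\mu$ contains $dd'^T$ and $d'd^T$. Taking their bracket shows that it contains $dd^T-d'd'^T$. In the orthogonal case these matrices span $\mathfrak{sl}(U_\mu)$.

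They also span in the balanced case. Let a bilinear form $B$ on $U_\mu$ annihilate all of them. Any two elementary vectors in $U_\mu$ are disjoint from a common third, so $B(d,d)$ is constant. After subtracting a multiple of the inner product, we have $B(d,d)=0$, and $B(d,d')=0$ for disjoint $d,d'$.

Fix an index $c\ne\mu$. For distinct $a,b\notin\{c,\mu\}$, the value $B(e_a-e_c,e_b-e_c)$ is unchanged when $a$ or $b$ is replaced by a new index. It is therefore a constant $f$. Expanding $B(e_a-e_b,e_a-e_b)=0$ gives $2f=0$, so $B=0$. Thus $\mathfrak g_\mu=\mathfrak{sl}(U_\mu)$.

*Step 3: all memories.* We use the standard argument of Goursat and Ribet. Let $\mathfrak k_\nu$ be the ideal of elements of $\mathfrak g$ whose $\nu$th component is zero. For $\nu\ne\mu$, some generator involves $\mu$ and avoids $\nu$. Since $\mathfrak{sl}(U_\mu)$ is simple, $\mathfrak k_\nu$ projects onto it. The iterated bracket of the ideals $\mathfrak k_\nu$, $\nu\ne\mu$, still projects onto $\mathfrak{sl}(U_\mu)$, and all its other components vanish. Hence $\mathfrak g=\bigoplus_\mu\mathfrak{sl}(U_\mu)$.

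*Step 4: exact products.* Let $H$ be the group generated by the exponentials $\exp(tT)$. The span of the conjugates $hTh^{-1}$, $h\in H$, is closed under brackets with the generators, so it equals $\mathfrak g$. Choose a basis $h_iT_ih_i^{-1}$ among these conjugates. Then

$$\Phi(t)=\prod_i h_i\exp(t_iT_i)h_i^{-1}$$

is a local diffeomorphism at $t=0$. Thus $H$ is open and equals the connected group $\prod_\mu SL(U_\mu)$.

For $g=(g_\mu)_\mu$, the map $g\Phi(t)$ is consequently a finite product of exponentials, and it is a local diffeomorphism with value $g$ at $0$. Replace each factor $\exp(sT)$ by $(I+sT/K)^K$, rescaled to determinant one in every component. As $K\to\infty$, the resulting maps converge to $g\Phi$ in $C^1$ near $0$. By the inverse function theorem, they take the value $g$ for large $K$. Step 1 realizes every factor $I+sT/K$ by a code. ∎

## 4 Result

### 4.1 A Dense Network That Synchronizes

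We begin with the dense rate $F=0.6$ used in [1]. Take $p=6$ and $N=50$, and let

$$\mathcal T=\{123,134,145,156,126,235,346,245,356,246\}.$$

Every pair lies in two of these triples, and in two of the ten remaining triples. We define three codes by specifying the memories in which each neuron is silent.

| Code | Neurons |
|---|---|
| $A$ | 4 silent in each triple of $\mathcal T$, and 10 never silent |
| $B$ | 4 silent in each remaining triple, and 10 never silent |
| $Z$ | 3 silent in each of the 15 pairs, and 5 always silent |

In each code, 20 neurons are silent in a given memory and 8 in a given pair of memories. All three codes are therefore orthogonal.

Fix $\mu$. The triples of $\mathcal T$ through $\mu$ form a pentagon on the other five memories. Let $P$ be its adjacency matrix and $\bar P$ that of its complement. Equation (6) gives

$$M(A)=\tfrac32I-\tfrac16P+\tfrac23\bar P,\qquad M(B)=\tfrac32I+\tfrac23P-\tfrac16\bar P,\qquad M(Z)=\tfrac{15}8I-\tfrac38\mathbf 1\mathbf 1^T.$$

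These matrices commute, and $M(Z)\mathbf 1=0$. On $\mathbf 1^\perp$, the eigenvalues $\omega$ of $P$ satisfy $\omega^2+\omega=1$. There $M(A)M(B)$ acts as

$$\tfrac56(1-\omega)\cdot\tfrac56(2+\omega)=\tfrac{25}{36}.$$

The network that repeats $A,B,A,B,Z$ thus has

$$\rho^5=\frac{15}8\left(\frac{25}{36}\right)^2=\frac{3125}{3456}<1.$$

All six memories synchronize. Independent patterns with the same sizes and pairwise overlaps give $\rho^5=(3/2)^5\approx7.6$.

### 4.2 Optimal Growth Factor

Lemma 2 reduces the optimization over infinitely many layers to an optimization over one.

**Theorem 1.** For admissible parameters,

$$\rho^*=\min_D\left(\prod_{\mu=1}^p\det M^\mu(D)\right)^{1/(pn)}.\tag{7}$$

Periodic networks come arbitrarily close to this value, and they can have finite $N$ if $F$ is rational. If the minimum is zero, there is a word, with real sublattice fractions, whose product vanishes for every memory.

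*Proof.* The codes form a compact polytope, so the minimum exists. Call it $\delta$. An operator on $U_\mu$ has norm at least the $n$th root of its absolute determinant. For any word of length $L$, the geometric mean of the norms of its $p$ products is therefore at least $\delta^L$. Hence $\rho\ge\delta$.

Now let $D$ attain the minimum, and write $M^\mu=M^\mu(D)$. Let $g_\mu$ permute an eigenbasis of $M^\mu$ cyclically, with one sign chosen so that $\det g_\mu=1$. For every $K\ge1$,

$$\bigl(g_\mu(M^\mu)^K\bigr)^n=\pm(\det M^\mu)^K I.$$

Lemma 2 gives a word of some length $L_0$ with products $c_\mu g_\mu$, where $c_\mu>0$. Place it after $K$ copies of $D$, and repeat this block $n$ times. Then concatenate the $p$ versions of the resulting word obtained by cyclically relabeling the memories.

The final word has length $pn(K+L_0)$. For every memory, its product is

$$\pm\prod_\mu c_\mu^n(\det M^\mu)^K\cdot I.$$

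This vanishes if $\delta=0$. In general, repeating the word gives $\rho\to\delta$ as $K\to\infty$.

If $F$ is rational, the polytope has rational vertices, so rational codes are dense in it. Continuity of the spectral radius gives the statement about finite $N$. ∎

### 4.3 Limit on the Pattern Rate

This subsection concerns orthogonal codes, so $n=p-1$.

**Theorem 2.** Let $p\ge4$.

(a) If $F\ge1-1/(p-1)$, then

$$\rho^*=\frac{\bigl(1-(p-1)(1-F)\bigr)^{1/(p-1)}}{1-F}.\tag{8}$$

Consequently, the supremum of the rates at which some network synchronizes is $1-\varepsilon_p$, where $\varepsilon_p$ is the positive root of $\varepsilon^{p-1}+(p-1)\varepsilon=1$.

(b) If $F\le1-1/\lceil p/2\rceil$, then $\rho^*=0$. For odd $p$ and irrational $F$, the converse also holds.

(c) For $p=4$, we have $\rho^*=0$ at $F=2/3$, whereas $\rho^*\ge(75/64)^{1/3}>1$ at $F=3/5$.

*Proof of (a).* By Lemma 1, the eigenvalues $a_i$ of $I-\varepsilon M^\mu$ lie in $[0,1]$ and sum to $n\varepsilon$. Hence

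$$\det(\varepsilon M^\mu)=\prod_i(1-a_i)\ge1-n\varepsilon.\tag{9}$$

Consider the following code. A neuron is silent in all memories with probability $\varepsilon^2$, in exactly one specified memory with probability $F\varepsilon$, and in none with probability $F(1-n\varepsilon)$. These probabilities are nonnegative and sum to one, and the code is orthogonal.

Given $\xi^\mu=0$, all other bits coincide. The matrix (4) thus has rank one, and (9) is an equality for every $\mu$. Theorem 1 gives (8). As $F$ increases from $1-1/n$ to $1$, the right side of (8) increases from zero to infinity. It equals one at $F=1-\varepsilon_p$.

*Proof of (b).* By Theorem 1, $\rho^*=0$ exactly when some code has a singular timing matrix. Put $k=\lceil\lambda\rceil$. Then $F\le k\varepsilon\le1$, and the hypothesis gives $2k\le p-1$. Choose a memory $\mu$ and two disjoint groups of $k$ other memories. Draw $\xi^\mu$ with mean $F$, and draw the bits of the groups as follows.

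- If $\xi^\mu=1$, then with probability $k\varepsilon$ set one bit in each group to zero, choosing the two bits uniformly and independently. All other bits in the groups are one.
- If $\xi^\mu=0$, make each group constant. Both groups are zero with probability $\varepsilon-F/k$. Each group alone is zero with probability $F/k$. Otherwise both are one.

Draw the remaining bits independently, with mean $F$.

Under either condition, each bit in the groups is zero with probability $\varepsilon$. Two bits of one group are both zero with probability $\varepsilon^2$. For bits of different groups, the probability is

$$F\varepsilon/k+\varepsilon(\varepsilon-F/k)=\varepsilon^2.$$

The code is thus orthogonal. The two group sums agree whenever $\xi^\mu=1$, so $M^\mu$ is singular.

Conversely, suppose that $M^\mu$ is singular. Given $\xi^\mu=1$, the other bits lie in an affine hyperplane $v\cdot\xi=c$. Since they are binary, we may take $v\ne0$ and $c$ rational. Taking means gives $F\sum_\nu v_\nu=c$. For irrational $F$, this forces $\sum_\nu v_\nu=c=0$.

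Normalize $\sum_\nu|v_\nu|=2$, and put $X=v\cdot(\mathbf 1-\xi)$. Then $|X|\le1$, and $X=0$ when $\xi^\mu=1$. Pairwise independence gives

$$4F\varepsilon/n\le F\varepsilon|v|^2=\mathbb EX^2\le\mathbb E[(1-\xi^\mu)|X|]\le2\varepsilon^2.$$

Hence $\lambda\le n/2$, which for odd $p$ is the stated condition.

*Proof of (c).* The value at $F=2/3$ follows from (8). Now let $F=3/5$. Any three bits satisfy

$$\eta_1\eta_2+\eta_1\eta_3-\eta_2\eta_3\le\eta_1,\qquad \sum_{i<j}\eta_i\eta_j\ge\sum_i\eta_i-1.$$

If each bit has mean $2/5$, their correlations therefore satisfy $r_{12}+r_{13}-r_{23}\le1$, its permutations, and $r_{12}+r_{13}+r_{23}\ge-7/6$.

Let $m_1,m_2,m_3$ be the off-diagonal entries of $M^\mu$. By (3) and (4), the bits $1-\xi^\nu$, $\nu\ne\mu$, have correlations $2m_i/3$ given $\xi^\mu=1$, and $-m_i$ given $\xi^\mu=0$. With $z_i=m_1+m_2+m_3-2m_i$, we obtain

$$-1\le z_i\le\tfrac32,\qquad-\tfrac74\le z_1+z_2+z_3\le\tfrac76.$$

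Up to permutation, this polytope has three vertices.

| $z$ | $m$ | $\det M^\mu$ |
|---|---|---|
| $(-1,-1,1/4)$ | $(-3/8,-3/8,-1)$ | $75/64$ |
| $(-1,-1,3/2)$ | $(1/4,1/4,-1)$ | $25/16$ |
| $(-1,3/2,2/3)$ | $(13/12,-1/6,1/4)$ | $25/18$ |

The corresponding matrices have diagonal $3/2$ and are positive definite. Concavity of $\log\det$ gives $\det M^\mu\ge75/64$ throughout the polytope, and Theorem 1 finishes the proof. ∎

The limits in (a) are about $0.678$ for $p=4$ and $0.751$ for $p=5$. Inequality (9) also holds for $p=2,3$, where it gives $\det M^\mu>1$ at $F=0.6$. Together with (b) and (c), this shows that a network storing several memories at $F=0.6$ can synchronize if and only if $p\ge5$.

Sparseness alone does not guarantee synchrony either.

**Proposition 3.** For $p\ge2$, every network of orthogonal codes synchronizes if and only if $F<1/p$.

*Proof.* If $F<1/p$, then $\|M^\mu\|\le\operatorname{tr}M^\mu=(p-1)\lambda<1$.

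Otherwise put $k=\lceil1/\lambda\rceil$, so that $k\le p-1$ and $kF\le1$. On $k+1$ memories, use the code from the proof of (a), exchanging zeros with ones and $\varepsilon$ with $F$. Draw the other bits independently. For $\mu$ among these memories, the other $k$ bits coincide when $\xi^\mu=1$. Thus $M^\mu$ has eigenvalue $k\lambda\ge1$, and repeating this code gives $\rho\ge1$. ∎

### 4.4 Transient Amplification

A very dense memory cannot synchronize promptly, whichever codes are used.

**Theorem 4.** Let $F\ge1/2$. For every network of orthogonal or balanced codes, every memory $\mu$ and every $L\ge1$,

$$G_L^\mu\ge\frac{1-(L+1)(1-F)}{(1-F)^L},\qquad G_1^\mu\ge\frac{\sqrt{2F-1}}{1-F}.$$

*Proof.* Put $Q_l=\varepsilon M_l$. Since $\varepsilon\le1/2$, Lemma 1 gives $\operatorname{tr}(I-Q_l)\le\varepsilon n$ for both kinds of code. In the identity

$$I-Q_L\cdots Q_0=\sum_{l=0}^LQ_L\cdots Q_{l+1}(I-Q_l),$$

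each term is a contraction times the positive semidefinite operator $I-Q_l$. Its trace is at most $\varepsilon n$. Therefore

$$\|Q_L\cdots Q_0\|\ge n^{-1}\operatorname{tr}(Q_L\cdots Q_0)\ge1-(L+1)\varepsilon.$$

Equation (5) gives the first bound. The second follows from $(G_1^\mu)^2\ge\operatorname{tr}(M_1M_0)/n$. ∎

For $F>2-\sqrt2\approx0.586$, some jitter therefore grows in the first step. At $F=0.9$, the linearized dynamics amplifies some jitter by at least $10^7$ over eight layers.

### 4.5 Storage Capacity

The words of Theorem 1 may need many neurons and layers as $p$ grows. The next construction needs only a constant number of neurons per memory. Its period and transient amplification do not depend on $p$.

**Theorem 5.** Let $F\in(0,1)$ be rational with prime-power denominator. There are integers $q,N_0,L_1$ and constants $C$ and $\gamma<1$, depending only on $F$, with the following property. For every sufficiently large $r$, there is a network of balanced codes of period $L_1$ with

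$$p=q^r,\qquad N=N_0\frac{p-1}{q-1},\qquad G_L^\mu\le C\gamma^L\quad\text{for all }\mu,L.$$

The order $p=\Theta(N)$ is optimal for balanced codes. Their covariance matrix has rank $p-1$, which cannot exceed $N-1$.

*Proof. Step 1: a singular balanced code.* Take $k$ large. Let $q\ge k^2$ be a power of the denominator of $F$ with $q\ge21$ and $\min(F,\varepsilon)q\ge2k+1$. Among $q$ memories, choose one, $\mu$, and two disjoint groups of $k$ others. Let $s_1,s_2$ be the numbers of ones in the groups.

Any law of $(\xi^\mu,s_1,s_2)$ defines a law on vectors with $Fq$ ones: place the required numbers of ones uniformly within each group and within the remaining positions. The first two moments of this law depend only on the first two moments of $(\xi^\mu,s_1,s_2)$. It is a balanced code if those moments agree with their values under the uniform code $D_*$.

Keep the law of $\xi^\mu$ and the conditional means of $s_1,s_2$ from $D_*$. It remains to match the average conditional covariance matrix of $(s_1,s_2)$. By the hypergeometric formulas, this matrix is $kF\varepsilon I+O(1)$ as $k\to\infty$.

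Given $\xi^\mu=1$, let $s_1=s_2$ be a random rounding of the prescribed mean to the neighboring integers. Its variance is $O(1)$. Given $\xi^\mu=0$, we then need a symmetric law whose variance and covariance form a prescribed pair $(kF,0)+O(1)$. Three symmetric laws with the required means are available.

| Law | (Variance, covariance), up to $O(1)$ |
|---|---|
| Common random rounding | $(0,0)$ |
| $s_1=s_2\in\{0,k\}$ | $k^2(F\varepsilon,\,F\varepsilon)$ |
| $s_1,s_2\in\{0,k\}$, with least possible covariance | $k^2(F\varepsilon,\,-\min(F,\varepsilon)^2)$ |

The direction $(1,0)$ lies strictly between those of the last two rows. For large $k$, a mixture with weights of order $1/k$ on those rows therefore attains the prescribed pair. Fix such $k$ and $q$. Since $s_1=s_2$ whenever $\xi^\mu=1$, the resulting code has singular $M^\mu$.

Theorem 1 now gives a word $w$ of balanced codes on $q$ memories whose products all vanish.

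*Step 2: enlarging the codes.* We use the classical composition of block designs [11]. Index the $p=q^r$ memories by $v\in\mathbb F_q^r$. Choose one linear form $b$ for each of the $h=(p-1)/(q-1)$ parallel classes of hyperplanes. Given a balanced code $\Delta$ on $\mathbb F_q$, draw $b$ uniformly, draw $\zeta\sim\Delta$, and set $\xi^v=\zeta^{b(v)}$.

The map $\iota_bf=\sqrt{q/p}\,f\circ b$ embeds the zero-sum functions on $\mathbb F_q$ isometrically into those on $\mathbb F_q^r$. The images for different $b$ are orthogonal. Their dimensions add up to $p-1$, so they fill the zero-sum space. Since

$$\frac p{qh}\cdot\frac q{q-1}=\frac p{p-1},$$

the enlarged code is balanced.

For any balanced code, define $\widehat M^v=(\kappa\varepsilon)^{-1}\mathbb E[\xi^vxx^T]$ on the zero-sum space. It equals $M^v$ on $U_v$. It is the identity on the orthogonal line spanned by $\bar x$, because $|\bar x|^2=\kappa/\lambda$. For the enlarged code, the definition gives

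$$\widehat M^v=\sum_b\iota_b\,\widehat M^{b(v)}(\Delta)\,\iota_b^*.\tag{10}$$

Enlarge every code in $w$. By (10), the product of the operators $\widehat M^v$ is the orthogonal projection onto the span of the $h$ functions $\mathbf 1_{\{b(\cdot)=b(v)\}}-1/q$.

The lines through $v$, with $v$ removed, partition the other memories into $h$ classes of size $s=q-1$. The functions just listed have sum zero and are constant on each class. By dimension, they span all such functions. Hence the product of the enlarged word on $U_v$ is the operator $P_v$ that averages over each class.

*Step 3: mixing the classes.* Follow the enlarged word by a copy in which the memories are relabeled by a uniformly random permutation. For each $v$, its product $P_v'$ averages over a uniformly random partition into classes of size $s$. We use Pinsker's counting argument [12] to show that the two partitions mix well.

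Fix $v$ and $1\le j\le h/2$. Let $A$ be a union of $j$ classes of the first partition, and $B$ a union of $j$ specified classes of the second. There are at most $2^{js/2}$ subsets of $A$ of size $\lceil0.9js\rceil$. Each lies in $B$ with probability at most $(j/h)^{0.9js}$. Thus

$$\Pr(|A\cap B|\ge0.9js)\le(j/h)^{0.4js}.$$

There are at most $(eh/j)^{2j}\le(h/j)^{5j}$ choices of $A$ and $B$. Since $s\ge20$, the probability that some $v,j,A,B$ has such a large intersection is at most

$$p\sum_{1\le j\le h/2}(j/h)^{3j}=O(ph^{-3}).$$

This is below one for large $r$. Fix a permutation with no such intersection.

For $A$ as above, let $f_i$ be the fraction of the $i$th class of the second partition that lies in $A$. The $f_i$ sum to $j$. The largest $j$ of them have sum $a<0.9j$, and each remaining one is at most $0.9$. Therefore

$$\sum_if_i^2\le a+0.9(j-a)\le0.99j.$$

The operator $P_vP_v'P_v$ defines a symmetric Markov chain on the classes of the first partition. The last inequality says that its conductance $\phi$ is at least $1/100$. The second eigenvalue of a reversible chain is at most $1-\phi^2/2$ [13]. Hence

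$$\|P_v'P_v\|^2\le1-1/20000\quad\text{on }U_v,\text{ for every }v.\tag{11}$$

*Step 4: finite layers.* Approximate the finitely many codes in $w$ by rational balanced codes with a common denominator $N_0$. Because (10) is block diagonal, the resulting error in the norm of each product is small uniformly in $r$. By (11), we can keep every product over one period below a fixed constant less than one in norm.

Each layer now has $N_0h$ neurons, and the period is twice the length of $w$. Individual timing matrices have norm at most $1/\varepsilon$. Equation (5) therefore gives $G_L^\mu\le C\gamma^L$. ∎

## 5 Summary and Discussion

We have studied small timing errors in a layered Hebbian network of noise-free spiking neurons. For independent patterns, the boundary between synchronization and its failure is $F=1/2$. When only sizes and pairwise overlaps are prescribed, this boundary separates into two. Synchronization is guaranteed exactly for $F<1/p$. For $p\ge4$, the supremum of the rates at which it is possible is $1-\varepsilon_p$, slightly above $1-1/(p-1)$. Both expressions equal $1/2$ at $p=2$, where there are no triple overlaps to choose.

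Dense coding is also compatible with a storage capacity proportional to $N$, for block designs at rates with prime-power denominator. Its unavoidable cost is the transient amplification of Theorem 4. This suggests that the constructions are most relevant at moderate densities, such as that of §4.1.

Several questions remain. We have not treated membrane noise or estimated the nonlinear basin of synchrony, which in Theorem 5 may shrink as $N$ grows. Lemma 2 gives no explicit bound on the period. Finally, between the ranges of Theorem 2(a) and (b), equation (7) determines the possible rates, but we have no closed description of them.
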